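\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title[Spurious solutions of the value-gradient equation]{Spurious Solutions of the Value-Gradient Equation in Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In discounted stochastic control, the gradient of the value function satisfies a closed vector equation, on which machine learning algorithms have been based. We ask whether this equation has other bounded solutions. We settle the question for controlled Brownian motion with a bounded smooth state cost and a convex control cost, minimal at zero, whose Hamiltonian is smooth. Uniqueness holds for all state costs and all discounts in exactly two cases: the control acts in at most two directions, or its cost is a multiple of the squared Euclidean norm. The first part of the paper treats these two cases. In the second part we construct, for every other control cost and every small discount, a periodic state cost for which the equation has a solution that is not a gradient. The corresponding feedback satisfies the stochastic maximum principle and is not optimal from any initial state. For quadratic control costs, such examples exist at every discount.
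\end{abstract}

\maketitle

\section{Introduction}

An optimal feedback depends on the value function only through its gradient. Since differentiating an approximation amplifies its errors, it is attractive to learn the gradient directly. Bensoussan, Li, Nguyen, Tran, Yam and Zhou \cite[\S5.3]{BLNTYZ} proposed to do this by means of a vector equation in which the value function no longer appears. They differentiate the Hamilton-Jacobi-Bellman equation, and then replace the transposed Jacobian of the unknown field by the Jacobian itself. After this replacement all components are transported by the same drift, so that they can be updated in parallel.

The replacement is legitimate for a gradient. However, the resulting equation is solved among all vector fields, and nothing in it requires the Jacobian to be symmetric. This raises the question studied here: \emph{is every bounded solution of the value-gradient equation the gradient of the value function?}

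The existing theory does not answer it. For deterministic dynamics, \cite[\S7]{BLNTYZ} obtains uniqueness in a ball of Lipschitz fields by a contraction argument, which needs a large discount. Bensoussan, Han, Yam and Zhou \cite{BHYZ} prove convergence of the associated iteration, again for a large discount. Bensoussan, Nguyen, Tran and Tu \cite{BNTT} treat the time-dependent first-order equation on a short horizon. With noise, solutions of the equation are stationary decoupling fields for the forward-backward system of the stochastic maximum principle. On a finite horizon, nondegenerate noise makes such systems uniquely solvable without any convexity \cite{MPY,Delarue}. On an infinite horizon, the results known to us rely on monotonicity or convexity assumptions \cite{PengShi,MV}. One might expect that noise removes these assumptions there too.

We show that this expectation is usually false, and we find exactly when it is true. For controlled Brownian motion with a separable cost, Theorem \ref{thm:main} gives uniqueness for all data in two cases only. In the first, the control acts in at most two directions. In the second, the control cost is isotropic and quadratic, which is also the condition behind the logarithmic transformation of path integral control \cite{Kappen}. For instance, in $\R^3$ the control cost $a_1^2+a_2^2+a_3^2$ always gives uniqueness. The cost $a_1^2+a_2^2+(1+\varepsilon)a_3^2$ does not, whatever the discount and whatever $\varepsilon>0$.

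The explanation comes from magnetohydrodynamics. The curl of a solution obeys the induction equation of a magnetic field carried by the closed-loop drift, and the discount plays the role of its growth rate. A solution which is not a gradient is therefore a dynamo, and we borrow several ideas from dynamo theory \cite[Ch.~V]{AK}. Our uniqueness proofs adapt the anti-dynamo theorem for planar motions \cite{Zeldovich,ZR}, and the weighted energy argument for potential motions, whose weight is that of Witten \cite{Witten}. Our construction uses the alpha effect of periodic flows. This goes back to Roberts \cite{Roberts} and Childress \cite{Childress}, and has a recent rigorous treatment for incompressible flows in \cite{CSV}. The use of localized motions placed far apart goes back to Herzenberg \cite{Herzenberg}.

In those constructions the flow can be chosen freely. Here it must be a feedback, that is, a prescribed function of the unknown field. For a quadratic cost such a flow has no alpha effect at the usual second order. The main step of the paper shows that, outside the two exceptional cases, the fourth-order terms generate every symmetric tensor. We also need a stationary solution of a nonlinear equation, whereas dynamo modes generally oscillate. We obtain it by rotating the lattice of periods through half a turn.

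Section 2 introduces the equation, and Section 3 proves the uniqueness results, for general Hamiltonians. Section 4 studies the response of a localized feedback to a constant field. Section 5 builds periodic solutions from such feedbacks. Section 6 states the classification and draws its consequences for the algorithm, for the maximum principle and for quadratic costs.

\section{The equation for the gradient}

\subsection{Setting of the problem}

We write $C_b^\infty$ for the smooth functions which are bounded together with each of their derivatives. A star denotes transposition, and $(D\lambda)_{ij}=\partial_j\lambda_i$. The state in $\R^n$ and the cost are
\begin{equation}\label{eq:problem}
\begin{gathered}
dx(t)=a(t)\,dt+dw(t),\qquad x(0)=x,\\
J_x(a(\cdot))=\mathbb{E}\int_0^{\infty}e^{-\alpha t}\big(F(x(t))+\ell(a(t))\big)\,dt,
\end{gathered}
\end{equation}
where $w$ is a standard Brownian motion, $\alpha>0$ and $F\in C_b^\infty$. The control cost $\ell:\R^n\to[0,+\infty]$ is convex and lower semicontinuous, with $\ell(0)=0$. The value $+\infty$ allows for constraints. We assume throughout that
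\begin{equation}\label{eq:h}
h(p)=\sup_a\big(-p\cdot a-\ell(a)\big)\quad\text{is finite and of class }C^\infty .
\end{equation}
Then $h$ is convex, $h(0)=0$ and $Dh(0)=0$. The unique minimizer of $p\cdot a+\ell(a)$ is $a=-Dh(p)$.

By the classical theory \cite{FS}, the value function $u=\inf J$ is the unique solution in $C_b^\infty$ of
\begin{equation}\label{eq:HJB}
\alpha u=F-h(Du)+\tfrac12\Delta u .
\end{equation}
The growth of $h$ plays no role here, because translation of the trajectories gives $|Du|\le\alpha^{-1}\sup|DF|$.

\subsection{Spurious solutions}

For the problem \eqref{eq:problem}, the value-gradient equation of \cite[\S5.3]{BLNTYZ} reads
\begin{equation}\label{eq:VG}
\alpha\lambda+D\lambda\,Dh(\lambda)-\tfrac12\Delta\lambda=DF\qquad\text{in }\R^n .
\end{equation}
By a \emph{solution} we always mean a bounded $C^2$ solution. Interior elliptic estimates show that it belongs to $C_b^\infty$. Differentiating \eqref{eq:HJB} shows that $Du$ is a solution. We call any other solution \emph{spurious}.

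We shall often use the maximum principle in the following form: if $v$ is a bounded field, every bounded $C^2$ function $y$ satisfies
\[
\alpha\sup|y|\le\sup\big|\alpha y-v\cdot Dy-\tfrac12\Delta y\big| .
\]

\section{Uniqueness results}

\subsection{General Hamiltonians}

In this section $H(x,p)$ is any smooth function which is bounded, together with each derivative, when $p$ stays bounded. We consider bounded $C^2$ solutions of
\begin{equation}\label{eq:VGH}
\alpha\lambda=D\lambda\,D_pH(x,\lambda)+D_xH(x,\lambda)+\tfrac12\Delta\lambda .
\end{equation}
They again belong to $C_b^\infty$. Equation \eqref{eq:VG} is the case $H=F(x)-h(p)$. Our aim is to show that $\lambda=DU$, where
\begin{equation}\label{eq:HJBH}
U\in C_b^\infty,\qquad \alpha U=H(x,DU)+\tfrac12\Delta U .
\end{equation}
By the maximum principle there is at most one such $U$. For the problem \eqref{eq:problem} it is $u$.

We introduce the closed-loop drift and the antisymmetric part of the Jacobian,
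\[
v(x)=D_pH(x,\lambda(x)),\qquad \Omega_\lambda=D\lambda-(D\lambda)^* .
\]
By the chain rule, \eqref{eq:VGH} is equivalent to
\begin{equation}\label{eq:split}
(\alpha-\tfrac12\Delta)\lambda=D\big(H(x,\lambda(x))\big)+\Omega_\lambda v .
\end{equation}
If we set $U=(\alpha-\frac12\Delta)^{-1}H(\cdot,\lambda)\in C_b^\infty$ and $e=\lambda-DU$, then $\Omega_e=\Omega_\lambda$ and
\begin{equation}\label{eq:induction}
(\alpha-\tfrac12\Delta)e=\Omega_e v .
\end{equation}
If $\Omega_\lambda=0$, then $e=0$ and $U$ satisfies \eqref{eq:HJBH}. Hence a solution of \eqref{eq:VG} is spurious exactly when $\Omega_\lambda\not\equiv0$.

Both proofs below use the weight $\chi(x)=\exp(-\varepsilon\sqrt{1+|x|^2})$, with $0<\varepsilon<1$. It satisfies $|D\chi|\le\varepsilon\chi$ and $|\Delta\chi|\le(n+1)\varepsilon\chi$.

\subsection{Planar drift}

\begin{prop}\label{prop:planar}
Let $\lambda$ solve \eqref{eq:VGH}. Assume that $v$ takes its values in a linear subspace of dimension at most two. Then $\lambda=DU$, with $U$ as in \eqref{eq:HJBH}.
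\end{prop}

\begin{proof}
For $n=1$ we have $\Omega_\lambda=0$. For $n\ge2$ we rotate the coordinates so that $v_i=0$ for $i\ge3$, and we put $\omega=\partial_1e_2-\partial_2e_1$. The first two components of \eqref{eq:induction} are
\begin{equation}\label{eq:twocomp}
(\alpha-\tfrac12\Delta)e_1=-\omega v_2,\qquad(\alpha-\tfrac12\Delta)e_2=\omega v_1 .
\end{equation}
Hence $(\alpha-\frac12\Delta)\omega=\dv(\omega v)$. Kato's inequality $\Delta|\omega|\ge\operatorname{sgn}(\omega)\Delta\omega$ gives
\[
\alpha|\omega|\le\tfrac12\Delta|\omega|+\dv(|\omega|v)
\]
in the sense of distributions. Testing with $\chi$, we obtain
\[
\alpha\int|\omega|\chi\le\varepsilon\Big(\frac{n+1}2+\sup|v|\Big)\int|\omega|\chi .
\]
For small $\varepsilon$ this forces $\omega=0$, and then $e_1=e_2=0$ by \eqref{eq:twocomp}. The other components of \eqref{eq:induction} now read $(\alpha-\frac12\Delta)e_i=v\cdot De_i$, so they vanish too.
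\end{proof}

\subsection{Isotropic cost}

\begin{prop}\label{prop:iso}
Let $\lambda$ solve \eqref{eq:VGH}. Assume that
\begin{equation}\label{eq:isoass}
v=DW-c\lambda+b,\qquad W\in C_b^\infty,\quad c\in\R,\quad\sup|b|^2<2\alpha .
\end{equation}
Then $\lambda=DU$, with $U$ as in \eqref{eq:HJBH}.
\end{prop}

\begin{proof}
This time we define $U$ by $\alpha U=H(x,\lambda)+\frac12\dv\lambda$, and we put $e=\lambda-DU$. It is enough to prove that $e=0$. Write $\Omega=\Omega_\lambda=\Omega_e$ and $(\dv\Omega)_i=\sum_j\partial_j\Omega_{ij}$. Since $\dv\Omega=\Delta\lambda-D\dv\lambda$, equation \eqref{eq:split} becomes
\[
\alpha e=\Omega v+\tfrac12\dv\Omega .
\]
We have $v=D(W-cU)-ce+b$. The function $\varrho=\exp(2(W-cU))$ is positive and belongs to $C_b^\infty$, and
\begin{equation}\label{eq:weighted}
\alpha e=\frac1{2\varrho}\dv(\varrho\,\Omega)-c\,\Omega e+\Omega b .
\end{equation}
Let $|\Omega|^2=\sum_{i<j}\Omega_{ij}^2$. Then $\sum_{i,j}\Omega_{ij}\partial_je_i=|\Omega|^2$ and $|y\cdot\Omega y'|\le|\Omega||y||y'|$. We multiply \eqref{eq:weighted} by $\chi\varrho e$ and integrate by parts. The term containing $c$ disappears, because $e\cdot\Omega e=0$. There remains
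\[
\int\chi\varrho\Big(\alpha|e|^2+\frac12|\Omega|^2\Big)\le\Big(\sup|b|+\frac\varepsilon2\Big)\int\chi\varrho\,|e||\Omega| .
\]
Now $\alpha|e|^2+\frac12|\Omega|^2\ge\sqrt{2\alpha}\,|e||\Omega|$. If $\sup|b|+\varepsilon/2<\sqrt{2\alpha}$, the left-hand side must therefore vanish.
\end{proof}

In particular, $H=F(x)+DW(x)\cdot p-\frac c2|p|^2$ gives uniqueness in every dimension and for every discount.

\section{Response of a localized feedback}

In Sections 4 and 5 we take $n=3$, and we assume that
\begin{equation}\label{eq:A}
\begin{gathered}
\text{the linear span of }\{D^2h(p):p\in\R^3\}\text{ contains}\\
\text{an invertible matrix $S$ which is not a multiple of $I$.}
\end{gathered}
\end{equation}

\subsection{Preliminaries}

For $y\in\C^3$, let $[y]$ be the matrix of $y'\mapsto y\times y'$. The dot product is extended bilinearly to $\C^3$. We set
\[
G(x)=\frac1{4\pi|x|},\qquad Kf(x)=\int[DG(x-y)]f(y)\,dy .
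\]
Thus $K=\curl(-\Delta)^{-1}$, with Fourier multiplier $i[k]/|k|^2$.

To a real function $\varphi\in C_c^\infty(\R^3)$ we associate
\begin{equation}\label{eq:VT}
V_\varphi=2Dh(D\varphi),\qquad T_\varphi f=V_\varphi\times Kf .
\end{equation}
Since $Dh(0)=0$, the field $V_\varphi$ is supported in $\supp\varphi$, and $\varphi\mapsto V_\varphi$ is additive on functions with disjoint supports. We let $T_\varphi$ act on $L^2(\supp\varphi;\C^3)$. By Young's inequality its norm is at most
\[
\delta(\varphi)=\sup|V_\varphi|\cdot\diam(\supp\varphi).
\]
We call $\varphi$ \emph{regular} if $I-T_\varphi$ is invertible. In that case we define a real matrix $M_\varphi$ and its symmetric part by
\begin{equation}\label{eq:M}
M_\varphi y=\int(I-T_\varphi)^{-1}(V_\varphi\times y)\,dx,\qquad\Sigma_\varphi=\tfrac12(M_\varphi+M_\varphi^*).
\end{equation}
In the language of dynamo theory, $M_\varphi y$ is the total electromotive force induced by the constant field $y$.

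If $\delta(\varphi)<1$, the Neumann series gives $M_\varphi=\sum_{k\ge1}M_k(V_\varphi)$, where
\begin{equation}\label{eq:Mk}
M_k(V)=\int[V(x_k)][DG(x_k-x_{k-1})][V(x_{k-1})]\cdots[DG(x_2-x_1)][V(x_1)]
\end{equation}
and the integral is over $x_1,\dots,x_k$. The integrand is a product of $2k-1$ antisymmetric matrices, and $DG$ is odd. Transposing and reversing the order of the variables, we find $M_k^*=(-1)^kM_k$.

For real $s\ne0$ let $\varphi_s(x)=s\varphi(x/s)$. Then $V_{\varphi_s}(x)=V_\varphi(x/s)$ and $\delta(\varphi_s)=|s|\delta(\varphi)$. Since $DG(sx)=s|s|^{-3}DG(x)$, we have $M_k(V_{\varphi_s})=|s|^3s^{k-1}M_k(V_\varphi)$. Therefore
\begin{equation}\label{eq:scaling}
\Sigma_{\varphi_s}=|s|^3\big(sM_2(V_\varphi)+s^3M_4(V_\varphi)+\cdots\big)\qquad\text{if }|s|\delta(\varphi)<1 .
\end{equation}

\subsection{The fourth-order term}

\begin{lem}\label{lem:span}
The matrices $M_4(V_\varphi)$, $\varphi\in C_c^\infty(\R^3)$, span all real symmetric $3\times3$ matrices.
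\end{lem}

\begin{proof}
Let $Q$ be real and symmetric, with $\tr(QM_4(V_\varphi))=0$ for all $\varphi$. We must show that $Q=0$.

\emph{Step 1: reduction to the matrix $S$.} Let $q$ be the symmetric four-linear form associated with the quartic form $V\mapsto\tr(QM_4(V))$. If $\varphi_1,\dots,\varphi_4$ have disjoint supports, every partial sum of the $V_{\varphi_j}$ is again of the form $V_\varphi$. The polarization formula then gives
\[
q(V_{\varphi_1},V_{\varphi_2},V_{\varphi_3},V_{\varphi_4})=0 .
\]
Fix four distinct points and disjoint balls centred at them. Let $\psi_j$ be a test function supported in the $j$-th ball of half the radius. Given $p_j\in\R^3$, choose a test function $\eta_j$ in the $j$-th ball, with $D\eta_j=p_j$ on the smaller ball. We take $\varphi_j=\eta_j+t_j\psi_j$ and differentiate in each $t_j$ at zero. This yields
\[
q\big(D^2h(p_1)D\psi_1,\dots,D^2h(p_4)D\psi_4\big)=0 .
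\]
The points $p_j$ are arbitrary and independent. By multilinearity and \eqref{eq:A},
\begin{equation}\label{eq:qS}
q(SD\psi_1,SD\psi_2,SD\psi_3,SD\psi_4)=0 .
\end{equation}

The kernel in \eqref{eq:Mk} is smooth on the product of the four balls, so we may integrate by parts in \eqref{eq:qS}. On functions of $X=x_2-x_1$, $Y=x_3-x_2$, $Z=x_4-x_3$, the gradients in $x_1,\dots,x_4$ act as $-D_X$, $D_X-D_Y$, $D_Y-D_Z$ and $D_Z$. Accordingly we define
\begin{align}
\mathcal P(a,b,c)&=-\tr\big(Q\,[Sc][c][S(c-b)][b][S(b-a)][a][Sa]\big),\label{eq:P}\\
\Phi(X,Y,Z)&=\mathcal P(D_X,D_Y,D_Z)\big(G(X)G(Y)G(Z)\big).\notag
\end{align}
Since the $\psi_j$ are arbitrary, \eqref{eq:qS} implies, for all distinct $x_1,\dots,x_4$,
\begin{equation}\label{eq:paths}
\sum_{(i,j,k,l)}\Phi(x_j-x_i,\,x_k-x_j,\,x_l-x_k)=0 .
\end{equation}
The sum runs over the $24$ orderings of $(1,2,3,4)$.

\emph{Step 2: separation of the orderings.} Transposition in \eqref{eq:P} gives $\mathcal P(-c,-b,-a)=\mathcal P(a,b,c)$. Hence an ordering and its reverse contribute equally to \eqref{eq:paths}, and the sum is twice a sum over the $12$ unoriented paths through the four points. The term of a path is a rational function of the coordinates, multiplied by the product of the lengths of its three edges.

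The six polynomials $|x_i-x_j|^2$ are irreducible and pairwise non-proportional. No product of a nonempty subfamily is therefore a square in the field of rational functions, and their square roots generate an extension of degree $2^6$. In other words, the products of the lengths $|x_i-x_j|$ over distinct sets of edges are linearly independent over that field. Distinct paths have distinct sets of edges. So each term of \eqref{eq:paths} vanishes, and $\Phi\equiv0$.

\emph{Step 3: null vectors.} By homogeneity in $Y$, the part $\mathcal P_0$ of $\mathcal P$ which is linear in $b$ annihilates $G(X)G(Y)G(Z)$ on its own. The identity $[y][y'][y]=-(y\cdot y')[y]$ gives
\begin{equation}\label{eq:P0}
\mathcal P_0(a,b,c)=(a\cdot Sa)(c\cdot Sc)\,\tr\big(Q\,[Sc][b][Sa]\big).
\end{equation}
For a homogeneous polynomial $g$ of degree $k$, an induction on $k$ shows that
\[
g(D)|X|^{-1}=\big((-1)^k(2k-1)!!\,g(X)+|X|^2\tilde g(X)\big)|X|^{-2k-1}
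\]
for some polynomial $\tilde g$. We apply this in each of the three variables. It follows that $\mathcal P_0$ lies in the ideal generated by $a\cdot a$, $b\cdot b$ and $c\cdot c$. Thus $\mathcal P_0$ vanishes at all complex $a,b,c$ with $a\cdot a=b\cdot b=c\cdot c=0$.

As $S$ is symmetric and not a multiple of $I$, it has a simple eigenvalue. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be an orthonormal eigenbasis, with $\epsilon_3$ belonging to that eigenvalue. The four vectors $\epsilon_1\pm i\epsilon_3$, $\epsilon_2\pm i\epsilon_3$ span $\C^3$, and each of them satisfies $a\cdot a=0$ and $a\cdot Sa\ne0$. The trace in \eqref{eq:P0} is trilinear, so it vanishes identically. Since $S$ is invertible,
\[
\tr\big(Q[y_1][y_2][y_3]\big)=0\qquad\text{for all }y_1,y_2,y_3 .
\]
For a direct orthonormal basis we have $[y_1][y_2][y_3]=-y_2y_2^*$. Hence $y\cdot Qy=0$ for every real unit vector $y$, and $Q=0$.
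\end{proof}

\subsection{A positive definite response}

\begin{lem}\label{lem:positive}
There exist a regular $\varphi$ and a number $m>0$ such that
\begin{equation}\label{eq:pinch}
\tfrac32\,mI\le\Sigma_\varphi\le2mI .
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal A=\{\Sigma_\varphi:\delta(\varphi)<1\}$. By \eqref{eq:scaling}, a linear form which vanishes on $\mathcal A$ vanishes on every $M_4(V_\varphi)$. By Lemma \ref{lem:span}, $\mathcal A$ spans the symmetric matrices. Taking $s=\pm1$ in \eqref{eq:scaling} shows that $\mathcal A=-\mathcal A$. We can therefore write $I=\sum_ic_iA_i$, a finite sum with $c_i>0$ and $A_i\in\mathcal A$.

Choose $m>4\sum_i\|A_i\|$ and take $\lfloor7mc_i/4\rfloor$ copies of each $A_i$. We obtain functions $\varphi^1,\dots,\varphi^J$ with $\delta(\varphi^j)<1$ and
\[
\Big\|\sum_j\Sigma_{\varphi^j}-\tfrac74\,mI\Big\|<\frac m4 .
\]
Let $\varphi$ be a sum of translates of the $\varphi^j$, with supports at mutual distance at least $d$. The space $L^2(\supp\varphi)$ is the direct sum of the translated spaces $L^2(\supp\varphi^j)$. In this decomposition, $T_\varphi$ has diagonal blocks $T_{\varphi^j}$ and off-diagonal blocks of norm $O(d^{-2})$. For large $d$ the function $\varphi$ is thus regular, and $M_\varphi\to\sum_jM_{\varphi^j}$ as $d\to\infty$. This gives \eqref{eq:pinch}.
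\end{proof}

\section{Construction of periodic solutions}

\subsection{Setting of the problem}

We shall find a smooth periodic function $\psi$ and a smooth field $e\not\equiv0$, with a common lattice of periods, such that
\begin{equation}\label{eq:target}
2\alpha e-\Delta e=2Dh(D\psi+e)\times\curl e .
\end{equation}
This is sufficient. Indeed, set
\begin{equation}\label{eq:lamF}
\lambda=D\psi+e,\qquad F=\alpha\psi-\tfrac12\Delta\psi+h(\lambda).
\end{equation}
In three dimensions $\Omega_\lambda v=-v\times\curl\lambda$, and here $v=-Dh(\lambda)$. So \eqref{eq:target} gives \eqref{eq:split}, and $\lambda$ solves \eqref{eq:VG}. Moreover $\curl\lambda=\curl e\not\equiv0$, since otherwise \eqref{eq:target} would force $e=0$. Hence $\lambda$ is spurious.

We fix $\varphi$ and $m$ from Lemma \ref{lem:positive}. We write $V,T,M$ for $V_\varphi,T_\varphi,M_\varphi$, and $E=\supp\varphi$. For every sufficiently small $\alpha$, we can choose an integer $L$ such that
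\begin{equation}\label{eq:tau}
\tau:=2\alpha\Big(\frac L{2\pi}\Big)^3\in\Big[\frac1{8m},\frac1{4m}\Big].
\end{equation}
Note that $L\to\infty$ as $\alpha\to0$. Two parameters remain free:
\[
(\theta,\kappa)\in\mathcal R=[0,\pi]\times[m,2m].
\]
Let $O_\theta$ be the rotation of angle $\theta$ about the first axis, and let $\zeta$ be the image under $O_\theta$ of the third coordinate vector. We put
\[
\Lambda=\sqrt{\frac{\kappa L}{2\pi}},\qquad\Gamma=\Lambda O_\theta\Z^3,\qquad\Gamma'=\Lambda O_\theta(\Z\times\Z\times L\Z),\qquad\xi=\frac{2\pi}{\Lambda L}\,\zeta .
\]
With these choices,
\begin{equation}\label{eq:scales}
\xi=\kappa\Lambda^{-3}\zeta,\qquad2\alpha=\tau\kappa^3\Lambda^{-6}.
\end{equation}
For small $\alpha$ the translates $E+\gamma$, $\gamma\in\Gamma$, are disjoint. We then take
\[
\psi=\sum_{\gamma\in\Gamma}\varphi(\cdot-\gamma),\qquad\tilde V=2Dh(D\psi)=\sum_{\gamma\in\Gamma}V(\cdot-\gamma).
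\]
Only the lattice is rotated, while $\varphi$ keeps its orientation. The field $e$ will be $\Gamma'$-periodic.

We next describe the matrix $iM[\zeta]$. It annihilates $\zeta$. On the plane $\zeta^\perp$, the map $[\zeta]$ is a rotation $J$ by a right angle. The compression of $M$ to this plane is $\Sigma_\perp+\beta J$, with $\Sigma_\perp$ symmetric and $\beta$ real. The matrix $\Sigma_\perp J$ has trace zero and determinant $\det\Sigma_\perp$. Hence $iM[\zeta]$ has the three distinct eigenvalues
\begin{equation}\label{eq:eig}
0,\qquad\sigma=\rho-i\beta,\qquad-\rho-i\beta,\qquad\text{where }\rho=\sqrt{\det\Sigma_\perp}\in[\tfrac32m,2m].
\end{equation}
Let $P$ be the spectral projector for $\sigma$, and $r$ an eigenvector for $\sigma$, continuous in $\theta$. Passing from $\theta=0$ to $\theta=\pi$ changes $\zeta$ into $-\zeta$, and so $iM[\zeta]$ into its complex conjugate. After multiplying $r$ by a continuous nonvanishing scalar, we have
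\begin{equation}\label{eq:conj}
P_{\theta=\pi}=\overline{P_{\theta=0}},\qquad r_{\theta=\pi}=\overline{r_{\theta=0}} .
\end{equation}

For a $\Gamma'$-periodic field $f$ with Fourier coefficients $f_k$, we define the projection
\[
\Pi f=Pf_\xi\exp(i\xi\cdot x)+\overline Pf_{-\xi}\exp(-i\xi\cdot x).
\]
If $f$ is real, there is a unique complex number $\nu(f)$ such that
\[
\Pi f=\re\big(\nu(f)\,r\exp(i\xi\cdot x)\big).
\]
Finally, we write $R=(2\alpha-\Delta)^{-1}$.

\subsection{The linear problem}

\begin{lem}\label{lem:linear}
For small $\alpha$ and all $(\theta,\kappa)\in\mathcal R$, the operator
\[
\mathcal Le=e-(I-\Pi)R(\tilde V\times\curl e)
\]
is invertible on the $\Gamma'$-periodic $C^1$ fields. If $\mathcal Le=\re(r\exp(i\xi\cdot x))$, then
\begin{equation}\label{eq:nu}
\nu\big(R(\tilde V\times\curl e)\big)=\frac{\sigma}{\kappa+\tau\kappa^2}+o(1)
\end{equation}
as $\alpha\to0$, uniformly on $\mathcal R$.
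\end{lem}

\begin{proof}
The operator $\mathcal L$ is a compact perturbation of the identity, so it is invertible if it is injective. It commutes with complex conjugation, and we work with complex fields.

\emph{Step 1: reduction to one cell.} Let $\Gamma^*=2\pi\Lambda^{-1}O_\theta\Z^3$. The frequencies of $\Gamma'$-periodic fields split into the classes $j\xi+\Gamma^*$, with $j$ an integer and $-L/2<j\le L/2$. The operator $\mathcal L$ preserves each class.

Suppose that $e$ belongs to class $j$ and $\mathcal Le=e_0$. Let $f=V\times\curl e\in L^2(E)$ and $\hat f(k)=\int_Ef\exp(-ik\cdot x)\,dx$. The Fourier coefficient of $\tilde V\times\curl e$ at $k\in j\xi+\Gamma^*$ is $\Lambda^{-3}\hat f(k)$. Separating the frequency $j\xi$ and using \eqref{eq:scales}, we find
\begin{equation}\label{eq:curl}
\curl e=\curl e_0+K_jf+\exp(ij\xi\cdot x)\,C_j\hat f(j\xi),
\end{equation}
where
\begin{align*}
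K_jf&=\Lambda^{-3}\sum_{k\in j\xi+\Gamma^*,\ k\ne j\xi}\frac{i[k]\hat f(k)}{2\alpha+|k|^2}\exp(ik\cdot x),\\
C_j&=\frac{ij\,[\zeta](I-P_j)}{j^2\kappa+\tau\kappa^2}.
\end{align*}
Here $P_1=P$, $P_{-1}=\overline P$, and $P_j=0$ for all other $j$.

\emph{Step 2: the limit $\alpha\to0$.} We claim that $K_j\to K$ in operator norm on $L^2(E)$, uniformly in $j,\theta,\kappa$. Fix $\varepsilon\in(0,1)$ and split both operators into three ranges of frequencies.

The range $|k|>1/\varepsilon$ contributes at most $\varepsilon$ to the norm of either operator, by Parseval's identity.

For the range $|k|<\varepsilon$, write $k=j\xi+k'$ with $k'\in\Gamma^*\setminus\{0\}$. Since $|j\xi|\le\pi/\Lambda$, we have $|k|\ge|k'|/2$. The contribution to the kernel of $K_j$ is thus bounded by
\[
\Lambda^{-3}\sum_{k'\in\Gamma^*,\ 0<|k'|\le2\varepsilon}\frac2{|k'|}\le C\varepsilon^2 .
\]
The contribution to the kernel of $K$ is also $O(\varepsilon^2)$.

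In the range $\varepsilon\le|k|\le1/\varepsilon$, the kernel of $K_j$ is a Riemann sum of mesh $2\pi/\Lambda$. It converges to the corresponding part of the kernel of $K$, uniformly on $E\times E$ and uniformly in the position of the grid. This proves the claim.

We also have $\exp(\pm ij\xi\cdot x)\to1$ uniformly on $E$, and the matrices $C_j$ are uniformly bounded. Taking the cross product of $V$ with \eqref{eq:curl}, we get
\begin{equation}\label{eq:BS}
(I-T)f-V\times C_j\int_Ef+o(1)f=V\times\curl e_0 ,
\end{equation}
where $o(1)$ is an operator on $L^2(E)$ whose norm tends to zero uniformly.

\emph{Step 3: inversion.} Omit the term $o(1)f$ for the moment. We apply $(I-T)^{-1}$ and integrate. By \eqref{eq:M}, the equation reduces to a linear system for $\int_Ef$, with matrix $I-MC_j$. We have $MC_0=0$. By \eqref{eq:eig}, the eigenvalues of $MC_1$ and of its conjugate $MC_{-1}$ have nonpositive real part. For $|j|\ge2$, the eigenvalues of $MC_j$ have real part at most
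\[
\frac{|j|\rho}{j^2\kappa+\tau\kappa^2}<\frac\rho{2\kappa}\le1 .
\]
So $I-MC_j$ is always invertible. The inverses are uniformly bounded, because $(\theta,\kappa,\tau)$ ranges over a compact set and $C_j\to0$ uniformly as $|j|\to\infty$. For small $\alpha$, the full operator in \eqref{eq:BS} is therefore invertible, with a uniformly bounded inverse. If $e_0=0$, we get $f=0$, then $\tilde V\times\curl e=0$, and then $e=0$. Hence $\mathcal L$ is injective.

Now take $j=1$ and $e_0=r\exp(i\xi\cdot x)$. Then $\curl e_0=i\kappa\Lambda^{-3}[\zeta]r\exp(i\xi\cdot x)$, and \eqref{eq:BS} gives
\[
(I-MC_1)\,\Lambda^3\!\int_Ef=\kappa\sigma r+o(1).
\]
Since $C_1r=0$, it follows that $\Lambda^3\hat f(\xi)=\kappa\sigma r+o(1)$. The coefficient of $R(\tilde V\times\curl e)$ at the frequency $\xi$ is
\[
\frac{\Lambda^{-3}\hat f(\xi)}{2\alpha+|\xi|^2}=\frac{\Lambda^3\hat f(\xi)}{\tau\kappa^3+\kappa^2}=\frac{\sigma r}{\kappa+\tau\kappa^2}+o(1).
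\]
Applying $\Pi$ and taking real parts, we obtain \eqref{eq:nu}.
\end{proof}

\subsection{The nonlinear problem}

\begin{prop}\label{prop:exist}
Assume $n=3$ and \eqref{eq:A}. For every sufficiently small $\alpha>0$, there is a smooth periodic $F$ for which \eqref{eq:VG} has a smooth periodic spurious solution.
\end{prop}

\begin{proof}
We use a Lyapunov-Schmidt reduction. By \eqref{eq:tau} and \eqref{eq:eig},
\begin{equation}\label{eq:sides}
\frac{\rho}{\kappa+\tau\kappa^2}\ge\frac65\quad\text{if }\kappa=m,\qquad\frac{\rho}{\kappa+\tau\kappa^2}\le\frac45\quad\text{if }\kappa=2m .
\end{equation}
Fix any $\alpha$ so small that Lemma \ref{lem:linear} holds, with an error below $1/10$ in \eqref{eq:nu}. On the real $\Gamma'$-periodic $C^1$ fields, consider the smooth map
\[
\mathcal N(e)=R\big(2Dh(D\psi+e)\times\curl e\big).
\]
Equation \eqref{eq:target} is $e=\mathcal N(e)$. We have $\mathcal N(0)=0$ and $\mathcal N'(0)e=R(\tilde V\times\curl e)$. For small real $t$ we first solve
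\begin{equation}\label{eq:aux}
e-(I-\Pi)\mathcal N(e)=t\re\big(r\exp(i\xi\cdot x)\big).
\end{equation}
The substitution $x=\Lambda O_\theta y$ transfers this equation to a fixed torus, with data continuous in $(\theta,\kappa)$. Its linearization at zero is $\mathcal L$, and $\mathcal R$ is compact. By the implicit function theorem, \eqref{eq:aux} has a unique small solution $e$, continuous in $(t,\theta,\kappa)$. Moreover $e/t\to\mathcal L^{-1}\re(r\exp(i\xi\cdot x))$ as $t\to0$, uniformly on $\mathcal R$.

For $t\neq0$ we define a continuous function $\Theta:\mathcal R\to\C$ by
\[
\Theta(\theta,\kappa)=t^{-1}\nu(\mathcal N(e))-1 .
\]
By \eqref{eq:nu} and \eqref{eq:sides}, we can fix $t\ne0$ so small that
\begin{equation}\label{eq:signs}
\re\Theta(\theta,m)>0>\re\Theta(\theta,2m)\qquad\text{for all }\theta .
\end{equation}

We now compare $\theta=0$ with $\theta=\pi$. The lattices $\Gamma$ and $\Gamma'$ are the same, and hence so are $\psi$ and $\mathcal N$. The vector $\xi$ changes sign. By \eqref{eq:conj}, the projection $\Pi$ and the right-hand side of \eqref{eq:aux} are unchanged. By uniqueness the two solutions $e$ coincide. The functional $\nu$, however, is replaced by its conjugate. Thus
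\begin{equation}\label{eq:twist}
\Theta(\pi,\kappa)=\overline{\Theta(0,\kappa)} .
\end{equation}

Suppose that $\Theta$ has no zero. It then has a continuous argument $\vartheta$ on the rectangle $\mathcal R$. By \eqref{eq:signs} we may choose it with $|\vartheta(\theta,m)|<\pi/2$ for all $\theta$. By \eqref{eq:twist}, the continuous function $\vartheta(0,\kappa)+\vartheta(\pi,\kappa)$ takes its values in $2\pi\Z$. It vanishes at $\kappa=m$, and hence also at $\kappa=2m$. Therefore $\vartheta(\theta,2m)=0$ for some $\theta$, which contradicts \eqref{eq:signs}.

At a zero of $\Theta$, the right-hand side of \eqref{eq:aux} equals $\Pi\mathcal N(e)$, so that $e=\mathcal N(e)$. Applying $\Pi$ to \eqref{eq:aux} shows that $\Pi e\not\equiv0$. By elliptic regularity $e$ is smooth, and \eqref{eq:lamF} provides $F$ and $\lambda$.
\end{proof}

\section{Classification results}

\subsection{Main result}

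We return to an arbitrary dimension $n$.

\begin{thm}\label{thm:main}
Consider the problem \eqref{eq:problem} under the assumption \eqref{eq:h}, and the two conditions
\begin{itemize}
\item[(i)] $h(p)$ depends only on the orthogonal projection of $p$ on a subspace of dimension at most two;
\item[(ii)] $h(p)=\frac c2|p|^2$ for some $c\ge0$.
\end{itemize}
If (i) or (ii) holds, then for every $\alpha>0$ and every $F\in C_b^\infty$, the only bounded solution of \eqref{eq:VG} is $Du$.

If neither holds, there is $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0)$, there is a smooth periodic $F$ for which \eqref{eq:VG} has a smooth periodic solution that is not a gradient.
\end{thm}

\begin{proof}
In case (i) the drift $v=-Dh(\lambda)$ lies in the given subspace, and Proposition \ref{prop:planar} applies. In case (ii) we have $v=-c\lambda$, and Proposition \ref{prop:iso} applies. From now on we assume that neither condition holds.

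Let $Y$ be the set of $k\in\R^n$ such that $h$ vanishes on the line $\R k$. For $k\in Y$, the convex function $t\mapsto h(p+tk)$ is bounded above by $\frac12h(2p)$, so it is constant. Hence $Y$ is a subspace, and $h$ depends only on the projection on $Y^\perp$. As (i) fails, $Y$ has codimension at least three. The three-dimensional subspaces $X$ with $X\cap Y=\{0\}$ are therefore dense among all three-dimensional subspaces.

Suppose that $h$ were a multiple of $|p|^2$ on each such $X$. Any two points $p,p'$ lie in a three-dimensional subspace, so by density we would have $h(p)|p'|^2=h(p')|p|^2$ for all $p,p'$. This is (ii). We can thus fix $X$, with $X\cap Y=\{0\}$, on which the restriction $h_X$ is not a multiple of $|p|^2$.

We check that $h_X$ satisfies \eqref{eq:A}. A vector in the kernel of all the Hessians of $h_X$ belongs to $X\cap Y$, so it is zero. These Hessians are positive semidefinite, so some finite sum $S$ of them is positive definite. They are not all multiples of $I$. Indeed, if $D^2h_X(p)=c(p)I$, then $\partial_ic=\partial_j(\partial_i\partial_jh_X)=0$ for $j\ne i$, and $h_X=\frac c2|p|^2$. Adding one more Hessian to $S$ if necessary, we obtain \eqref{eq:A}.

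For all small $\alpha$, Proposition \ref{prop:exist} gives a cost $F_X$ and a solution $\lambda_X$ on $X$ which is not a gradient. Let $x_X$ be the orthogonal projection of $x$ on $X$, and set
\[
F(x)=F_X(x_X),\qquad\lambda(x)=\lambda_X(x_X)\in X .
\]
The product $D\lambda\,Dh(\lambda)$ involves only the projection of $Dh(\lambda)$ on $X$, which is $Dh_X(\lambda)$. Hence $\lambda$ solves \eqref{eq:VG} in $\R^n$, and it is not a gradient.
\end{proof}

\begin{rem}
The restriction to small $\alpha$ cannot be removed in general. If $Dh$ is bounded, Proposition \ref{prop:iso} with $W=0$ and $c=0$ gives uniqueness for all $F$ as soon as $2\alpha>\sup|Dh|^2$.
\end{rem}

\subsection{Algorithm and maximum principle}

For the problem \eqref{eq:problem}, the iteration of \cite[\S5.3]{BLNTYZ} is
\begin{equation}\label{eq:algo}
\alpha\lambda^{k+1}+D\lambda^{k+1}Dh(\lambda^k)-\tfrac12\Delta\lambda^{k+1}=DF ,
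\end{equation}
and the conditions of the stochastic maximum principle are
\begin{equation}\label{eq:SMP}
\begin{cases}
dx=a\,dt+dw,\qquad dp=(\alpha p-DF(x))\,dt+q\,dw,\\
a(t)\text{ minimizes }p(t)\cdot a+\ell(a).
\end{cases}
\end{equation}

\begin{cor}\label{cor:algo}
Let $\lambda$ be a spurious solution, such as those of Theorem \ref{thm:main}. Then $\lambda$ is a fixed point of \eqref{eq:algo}. From every initial state $x$, the feedback $\hat a=-Dh(\lambda)$ satisfies \eqref{eq:SMP} with bounded $p$ and $q$, and yet $J_x(\hat a)>u(x)$.
\end{cor}

\begin{proof}
The first assertion is \eqref{eq:VG}. By It\^o's formula, $p(t)=\lambda(x(t))$ and $q(t)=D\lambda(x(t))$ satisfy \eqref{eq:SMP}. Applying It\^o's formula to $u$ and using \eqref{eq:HJB}, we get
\[
J_x(\hat a)-u(x)=\mathbb{E}\int_0^\infty e^{-\alpha t}g(x(t))\,dt,\qquad g=\ell(\hat a)+\hat a\cdot Du+h(Du)\ge0 .
\]
The function $g$ is continuous, since $\ell(\hat a)=-\hat a\cdot\lambda-h(\lambda)$. It vanishes only where $\hat a=-Dh(Du)$. If it vanished everywhere, $\lambda$ and $Du$ would solve the same linear equation with drift $\hat a$, and they would coincide by the maximum principle. So $g>0$ on a nonempty open set. The drift is bounded, so the law of $x(t)$ is equivalent to Lebesgue measure for $t>0$. The integral is therefore positive.
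\end{proof}

Thus a vanishing residual in \eqref{eq:VG} does not certify that a learned field gives the optimal feedback. By Section 3.1, it does so once the symmetry of $D\lambda$ has also been checked. We make no claim about the stability of the spurious fixed points under \eqref{eq:algo}.

\subsection{Quadratic case}

Take the dynamics $dx=Ba\,dt+dw$ and the control cost $\frac12a^*Na$, with $N$ symmetric and positive definite. This is a case of \eqref{eq:problem}, in which $\ell$ assigns to a drift the least cost of a control producing it. We have
\[
h(p)=\tfrac12\,p\cdot Sp,\qquad S=BN^{-1}B^* .
\]

\begin{cor}\label{cor:quad}
Fix any $\alpha>0$. The equation
\begin{equation}\label{eq:quad}
\alpha\lambda+D\lambda\,S\lambda-\tfrac12\Delta\lambda=DF
\end{equation}
has exactly one bounded solution for every $F\in C_b^\infty$ if and only if $B$ has rank at most two or $S$ is a multiple of the identity.
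\end{cor}

\begin{proof}
The two conditions are (i) and (ii) of Theorem \ref{thm:main}. If $(\alpha,F,\lambda)$ satisfies \eqref{eq:quad}, then so does $(s^2\alpha,\,s^2F(s\,\cdot),\,s\lambda(s\,\cdot))$ for every $s>0$. A spurious solution at one discount thus gives one at every discount.
\end{proof}

\begin{rem}
When $S$ is close to $cI$, the cost $F$ in such an example must be large. The maximum principle gives $\alpha\sup|(S-cI)\lambda|\le\sup|(S-cI)DF|$. By Proposition \ref{prop:iso}, the solution of \eqref{eq:quad} is therefore unique whenever
\[
\sup|(S-cI)DF|^2<2\alpha^3 .
\]
\end{rem}

\begin{rem}
For an isotropic cost, Proposition \ref{prop:iso} allows an additional drift $DW$ in the dynamics. It cannot allow an arbitrary drift when $n\ge3$. Indeed, Corollary \ref{cor:quad} provides periodic $e$ and $v$ satisfying \eqref{eq:induction}, with $\Omega_e\not\equiv0$. Given any $h$, set
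\[
A=v+Dh(e),\qquad F=h(e)-A\cdot e,\qquad H=F(x)+A(x)\cdot p-h(p).
\]
Then $H(x,e(x))=0$ and $D_pH(x,e(x))=v(x)$. By \eqref{eq:split}, $\lambda=e$ solves \eqref{eq:VGH}, and it is not a gradient. Together with Proposition \ref{prop:planar}, this shows that solutions are gradients for all drifts $A\in C_b^\infty$ and all $F\in C_b^\infty$ if and only if $n\le2$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AK} V.~I. Arnold and B.~A. Khesin. \emph{Topological Methods in Hydrodynamics}. Springer, 1998.

\bibitem{BHYZ} A.~Bensoussan, J.~Han, S.~C.~P. Yam and X.~Zhou. Value-gradient based formulation of optimal control problem and machine learning algorithm. \emph{SIAM J. Numer. Anal.}, 61, 2023. arXiv:2103.09280.

\bibitem{BLNTYZ} A.~Bensoussan, Y.~Li, D.~P.~C. Nguyen, M.-B. Tran, S.~C.~P. Yam and X.~Zhou. Machine learning and control theory. arXiv:2006.05604, 2020.

\bibitem{BNTT} A.~Bensoussan, T.~P.~B. Nguyen, M.-B. Tran and S.~N.~T. Tu. Operator splitting, policy iteration, and machine learning for stochastic optimal control. arXiv:2603.12167, 2026.

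\bibitem{Childress} S.~Childress. New solutions of the kinematic dynamo problem. \emph{J. Math. Phys.}, 11, 1970.

\bibitem{CSV} M.~Coti Zelati, M.~Sorella and D.~Villringer. Alpha-unstable flows and the fast dynamo problem. arXiv:2504.00855, 2025.

\bibitem{Delarue} F.~Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.}, 99, 2002.

\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Second edition, Springer, 2006.

\bibitem{Herzenberg} A.~Herzenberg. Geomagnetic dynamos. \emph{Philos. Trans. Roy. Soc. London Ser. A}, 250, 1958.

\bibitem{Kappen} H.~J. Kappen. Linear theory for control of nonlinear stochastic systems. \emph{Phys. Rev. Lett.}, 95, 2005.

\bibitem{MPY} J.~Ma, P.~Protter and J.~Yong. Solving forward-backward stochastic differential equations explicitly: a four step scheme. \emph{Probab. Theory Related Fields}, 98, 1994.

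\bibitem{MV} B.~Maslowski and P.~Veverka. Sufficient stochastic maximum principle for discounted control problem. \emph{Appl. Math. Optim.}, 70, 2014. arXiv:1105.4737.

\bibitem{PengShi} S.~Peng and Y.~Shi. Infinite horizon forward-backward stochastic differential equations. \emph{Stochastic Process. Appl.}, 85, 2000.

\bibitem{Roberts} G.~O. Roberts. Spatially periodic dynamos. \emph{Philos. Trans. Roy. Soc. London Ser. A}, 266, 1970.

\bibitem{Witten} E.~Witten. Supersymmetry and Morse theory. \emph{J. Differential Geom.}, 17, 1982.

\bibitem{Zeldovich} Ya.~B. Zeldovich. The magnetic field in the two-dimensional motion of a conducting turbulent liquid. \emph{Soviet Phys. JETP}, 4, 1957.

\bibitem{ZR} Ya.~B. Zeldovich and A.~A. Ruzmaikin. Magnetic field of a conducting fluid in two-dimensional motion. \emph{Zh. Eksp. Teor. Fiz.}, 78:980--986, 1980.

\end{thebibliography}

\end{document}
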